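\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\diag}{\mathop{\bf diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Inverting Multilevel Low Rank Matrices: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance of a multilevel factor model is a multilevel low rank (MLR)
matrix. Parshakova, Hastie, and Boyd proved that its inverse is again MLR,
with factors of the same sparsity, and that these factors can be found in
linear time. We give a short proof based on one identity between the factors
and a triangular matrix. The identity verifies the inverse, its upper triangle
gives the sparsity, and its diagonal completes the algorithm. For size $n$ and
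MLR-rank $r$, the algorithm takes $O(nr^2)$ operations and stores no
intermediate matrix. The same identity gives their results on the Cholesky
factor of the expanded matrix and on the expectation-maximization (EM)
iteration, with no further induction.
\end{abstract}

\tableofcontents

\section{Introduction}
In a multilevel factor model the features are arranged in nested groups, and
each factor acts on one group. To fit the model one must repeatedly invert its
covariance $\Sigma=FF^T+D$, where $F$ is sparse and $D$ is diagonal. The main
result of Parshakova, Hastie, and Boyd~\cite[\S5.1]{phb} is that
$\Sigma^{-1}=D^{-1}-HH^T$, where $H$ has the sparsity of $F$ and can be
computed in linear time and storage.

In this paper we prove this result, including the time and storage bounds,
from the existence of the Cholesky factorization. The hierarchy enters the
sparsity argument only once, through the fact that any two groups are nested
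or disjoint.

\subsection{Prior work}
\paragraph{Recursion over levels.}
MLR matrices were introduced in~\cite{phdb}. The proof in~\cite{phb} applies
the Sherman-Morrison-Woodbury identity at each level, with a matrix inverse
square root. It follows the sparsity using a lemma on products of block
diagonal matrices and six properties derived from it. The cost comes from a
five-step recursion on intermediate matrices, each with its own pattern. Two
more inductive lemmas treat the Cholesky factor of an expanded
matrix~\cite[\S D]{phb}.

\paragraph{Sparse Cholesky factors.}
A second route comes from spatial statistics. In our notation, it factors
$I+F^TD^{-1}F=R^TR$ and finds the patterns of $R^TR$, $R$, $R^{-1}$, and
$FR^{-1}$. Jurek and Katzfuss~\cite[Proposition~3]{jk} do this for
multi-resolution factors, using graph theory. Cao, Liu, Yu, and Yong~\cite{cao}
use the sparsity of $R$ and $R^{-1}$ under a nested dissection ordering to
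invert $FF^T+\sigma^2I$. Our choice $H=D^{-1}FR^{-1}$ is the one made on this
route. Sparsity patterns that are preserved by both a Cholesky factor and its
inverse are studied in~\cite{kr}. Related QR methods for nested mixed models
appear in~\cite[\S2.2]{pb} and~\cite{nw}.

\paragraph{Rank one updates.}
Building an inverse from successive rank one corrections is
classical~\cite{hager}. The recurrence~\eqref{e-rec} below is a symmetric case
of the Sherman-Morrison factorization of Bru, Cerd\'an, Mar\'in, and
Mas~\cite{bcmm}. It can also be seen as the recursion of~\cite{phb}, reordered
and applied to one column at a time. Bru, Mar\'in, Mas, and
T\r{u}ma~\cite{bif} observed that one matrix in a Sherman-Morrison
factorization holds both a triangular factor and its inverse.
Identity~\eqref{e-key} is a version of that observation.

\subsection{Our contribution}
Neither the formula for $H$ nor the recurrence is new. What we add is the
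argument that joins them.
\begin{enumerate}
\item We find the pattern of $H$ directly, without first finding the pattern
of a partial covariance, a Cholesky factor, or the inverse of either. We need
no lemma on block products, no graph theory, and no eigendecomposition.
\item The equation that proves the sparsity is also the algorithm, so the cost
is immediate. The resulting time and storage bounds imply those
of~\cite{phb}.
\item The patterns of $R$ and $R^{-1}$, which the second route needs first,
are read off afterwards from the two triangles of~\eqref{e-key}. This recovers
the EM and Cholesky results of~\cite{phb}; see \S\ref{s-em} and
\S\ref{s-chol}.
\end{enumerate}

\section{Multilevel factor model}
We follow the notation of~\cite{phb}, except that we list the columns of $F$
from the bottom level to the top.

\subsection{Multilevel low rank matrices}
Let $J_1,\ldots,J_{L-1}$ be partitions of $\{1,\ldots,n\}$ into nonempty
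groups, each partition refining the one before it. Level $l$ has $p_l$ groups
and rank $r_l$. Its factor $F_l\in\reals^{n\times p_lr_l}$ has $r_l$ columns
for each group of $J_l$, and these columns vanish outside that group. We
consider the positive semidefinite (PSD) MLR matrix
\[
\Sigma=F_1F_1^T+\cdots+F_{L-1}F_{L-1}^T+D,
\]
where $D$ is diagonal with positive diagonal entries, as
in~\cite[\S2.3]{phb}. The groups need not be contiguous. We write
\[
r=1+\sum_{l=1}^{L-1}r_l,\qquad s=\sum_{l=1}^{L-1}p_lr_l,\qquad p=p_{L-1}
\]
for the MLR-rank, the number of factors, and the number of finest groups.
Then $p\le n$ and $s\le p(r-1)$.

\paragraph{Factor form.}
Let $F=[\,F_{L-1}~\cdots~F_1\,]\in\reals^{n\times s}$, so that
$\Sigma=FF^T+D$. Denote its $j$th column by $f_j$, and the group of that
column by $S_j$. Since finer levels come first,
\begin{equation}\label{e-nested}
i<j\quad\Longrightarrow\quad
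S_i\subseteq S_j\quad\mbox{or}\quad S_i\cap S_j=\emptyset.
\end{equation}
An $n\times s$ matrix \emph{has the sparsity of $F$} if its $j$th column
vanishes outside $S_j$ for every $j$. (Zeros inside a group are discussed in
\S\ref{s-aux}.)

\paragraph{Compressed factor form.}
Each row index lies in $S_j$ for exactly $r-1$ values of $j$. Keeping only
these entries of each row, in order, gives an array
$\bar F\in\reals^{n\times(r-1)}$. Column $c$ of $\bar F$ belongs to a single
level, whose partition we call $P_c$. For each group $S\in P_c$, the subvector
$\bar F_{S,c}$ stores one column of $F$. Any matrix with the sparsity of $F$
is stored in the same way.

\subsection{Problem setting}
The model is $y=Fz+e$, with independent $z\sim\mathcal N(0,I_s)$ and
$e\sim\mathcal N(0,D)$, so $y$ has covariance $\Sigma$. Given $\bar F$, $D$,
and the partitions, we want $\Sigma^{-1}$ in factored form, and $\det\Sigma$.
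We work in exact arithmetic, and we do not assume that $s$ is small compared
with $n$.

\section{Efficient computation}

\subsection{Inverse of PSD MLR}

\begin{theorem}\label{t-main}
There is a matrix $H=[\,H_{L-1}~\cdots~H_1\,]$ with the sparsity of $F$ such
that
\[
\Sigma^{-1}=D^{-1}-HH^T=D^{-1}-H_1H_1^T-\cdots-H_{L-1}H_{L-1}^T.
\]
It can be computed with at most $2nr(r-1)$ arithmetic operations and $s$
square roots. Apart from the input, the computation stores only the $n(r-1)$
coefficients of $H$ and a constant number of scalars.
\end{theorem}

Thus $\Sigma^{-1}$ is MLR with the hierarchy and rank allocation of $\Sigma$.
Including $D^{-1}$, it takes time $O(nr^2)$ and storage $nr+O(1)$. The bounds
in~\cite{phb} are $O(nr^2+pr_{\max}r^2)$ and $3nr+2pr_{\max}r$, where
$r_{\max}$ is the largest rank of a level.

\begin{proof}
The matrix $I+F^TD^{-1}F$ is positive definite, so it equals $R^TR$ for an
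upper triangular $R$ with positive diagonal. Let $H=D^{-1}FR^{-1}$, with
columns $h_1,\ldots,h_s$. Then $H^TF=R^{-T}(R^TR-I)$, that is,
\begin{equation}\label{e-key}
H^TF=R-R^{-T}.
\end{equation}

\emph{Inverse.} By the transpose of~\eqref{e-key},
\begin{equation}\label{e-sigma-h}
\Sigma H=DH+FF^TH=FR^{-1}+F(R^T-R^{-1})=FR^T.
\end{equation}
Hence $\Sigma HH^T=F(HR)^T=FF^TD^{-1}=\Sigma D^{-1}-I$, which says that
$\Sigma^{-1}=D^{-1}-HH^T$.

\emph{Sparsity.} Since $R^{-T}$ is lower triangular, \eqref{e-key} gives
$R_{ij}=h_i^Tf_j$ for $i<j$. So column $j$ of $HR=D^{-1}F$ reads
\begin{equation}\label{e-rec}
R_{jj}h_j=u_j,\qquad\mbox{where}\quad
u_j=D^{-1}f_j-\sum_{i<j}(h_i^Tf_j)\,h_i.
\end{equation}
Suppose that $h_i$ vanishes outside $S_i$ for all $i<j$. A term with
$S_i\cap S_j=\emptyset$ then has coefficient $h_i^Tf_j=0$. Every other term
has $S_i\subseteq S_j$ by~\eqref{e-nested}, so it vanishes outside $S_j$, as
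does $D^{-1}f_j$. By induction, every $h_j$ vanishes outside $S_j$.

\emph{Cost.} The diagonal of~\eqref{e-key} gives $R_{jj}^2=1+f_j^Tu_j$,
so~\eqref{e-rec} determines $h_j$ from the earlier columns. The $h_i$ with
$i<j$ and $S_i\subseteq S_j$ are those stored to the left of $h_j$ in the rows
$S_j$ of $\bar H$. We therefore obtain $H$ by doing the following for
$c=1,\ldots,r-1$.
\begin{enumerate}
\item Set column $c$ of $\bar H$ to column $c$ of $D^{-1}\bar F$.
\item For each $b<c$ and $S\in P_b$, subtract
$(\bar H_{S,b}^T\bar F_{S,c})\,\bar H_{S,b}$ from $\bar H_{S,c}$.
\item For each $S\in P_c$, divide $\bar H_{S,c}$ by
$(1+\bar F_{S,c}^T\bar H_{S,c})^{1/2}$.
\end{enumerate}
These steps work in place and take at most $n$, $4n(c-1)$, and $3n$ arithmetic
operations. The total is $\sum_{c=1}^{r-1}4nc=2nr(r-1)$, with one square root
for each column of $H$.
\end{proof}

\paragraph{Determinant.}
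By the standard identity $\det(I+AB)=\det(I+BA)$,
\[
\det\Sigma=\det D\,\det(I+F^TD^{-1}F)=\det D\,\prod_{j=1}^sR_{jj}^2.
\]
The numbers $R_{jj}^2$ are already formed in step~3.

\paragraph{Example.}
Take $D=I_3$, $S_1=\{1,2\}$, $S_2=\{3\}$, $S_3=\{1,2,3\}$, and
\[
F=\begin{bmatrix}1&0&1\\1&0&2\\0&1&2\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}3&3&2\\3&6&4\\2&4&6\end{bmatrix}.
\]
The recurrence gives $u_1=(1,1,0)$, $u_2=(0,0,1)$, and
$u_3=f_3-u_1-u_2=(0,1,1)$, with $R_{jj}^2=3,2,5$. So $\det\Sigma=30$ and
$\Sigma^{-1}=I-u_1u_1^T/3-u_2u_2^T/2-u_3u_3^T/5$.

\begin{remark}
The level-by-level formulas of~\cite{phb} follow as well. Let
$\Sigma_{l+}=D+\sum_{k\ge l}F_kF_k^T$. Since $h_j$ and $R_{jj}$ depend only on
$D$ and $f_1,\ldots,f_j$, the theorem applied to the leading columns of $F$
gives $\Sigma_{l+}^{-1}=\Sigma_{(l+1)+}^{-1}-H_lH_l^T$. Likewise, the product
of the $R_{jj}^2$ over level $l$ is
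$\det\Sigma_{l+}/\det\Sigma_{(l+1)+}=\det(I+F_l^T\Sigma_{(l+1)+}^{-1}F_l)$.
\end{remark}

\subsection{Triangular factors}
The rest of the paper derives the other results of~\cite{phb}; none of it is
needed for Theorem~\ref{t-main}. Write $X=R^{-1}$. Call a pair $(i,j)$
\emph{nested} if $i\le j$ and $S_i\subseteq S_j$. A row index in $S_i$ lies in
$S_j$ for only $r-1$ values of $j$, so there are at most $r-1$ nested pairs
$(i,j)$ for each $i$.

\begin{corollary}\label{c-tri}
Both $R$ and $X$ vanish outside the nested pairs, and both can be computed in
$O(nr^2)$ operations.
\end{corollary}
\begin{proof}
Both are upper triangular, and $X_{jj}=1/R_{jj}$. For $i<j$, entries $(i,j)$
and $(j,i)$ of~\eqref{e-key} are
\begin{equation}\label{e-tri}
R_{ij}=h_i^Tf_j,\qquad X_{ij}=-f_i^Th_j.
\end{equation}
If $(i,j)$ is not nested, then $S_i\cap S_j=\emptyset$ and both products are
zero. The remaining $R_{ij}$ are the inner products in step~2. The remaining
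$X_{ij}$ cost the same, with $F$ and $H$ exchanged.
\end{proof}

\subsection{EM iteration}\label{s-em}
We now apply the EM algorithm for factor analysis~\cite{rt} to samples
$y_1,\ldots,y_N$, as in~\cite[\S4]{phb}. We assume that no feature is zero in
every sample.

\paragraph{Expectation step.}
Given $y$, the vector $z$ is Gaussian with mean $F^T\Sigma^{-1}y$ and
covariance $I-F^T\Sigma^{-1}F$. From~\eqref{e-sigma-h} and~\eqref{e-key},
\[
F^T\Sigma^{-1}=XH^T,\qquad I-F^T\Sigma^{-1}F=I-X(R-X^T)=XX^T.
\]
With $\hat z_k=XH^Ty_k$, the conditional expectations of $\sum_kz_ky_k^T$ and
$\sum_kz_kz_k^T$ are therefore
\[
V=\sum_{k=1}^N\hat z_ky_k^T,\qquad
W=NXX^T+\sum_{k=1}^N\hat z_k\hat z_k^T\succ0.
\]

\paragraph{Maximization step.}
The expected complete log-likelihood is a sum over rows. For row $a$, let
$C=\{j\mid a\in S_j\}$, $v=V_{C,a}$, and $\gamma=\sum_k(y_k)_a^2$. The new
loadings $\phi\in\reals^{r-1}$ and variance $d>0$ of this row minimize
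\[
N\log d+(\gamma-2\phi^Tv+\phi^TW_{C,C}\phi)/d,
\]
so $\phi=W_{C,C}^{-1}v$ and $d=(\gamma-\phi^Tv)/N$.

\begin{corollary}
One EM iteration, including the log-likelihood of the samples, takes
\[
O(nr^2+nrN+pr^3+pr^2N)
\]
operations, and $O(nr+pr^2)$ storage beyond the samples.
\end{corollary}
\begin{proof}
We compute $H$ and $X$ in $O(nr^2)$ operations. The update uses only the
$n(r-1)$ entries $V_{ja}$ with $a\in S_j$. By~\eqref{e-nested} and symmetry,
it uses only the $O(sr)$ entries of $W$ at nested pairs. Forming one
$\hat z_k$ and adding its contribution to these entries costs $O(nr+sr)$,
after which $\hat z_k$ is discarded. A row of $X$ has at most $r-1$ nonzeros,
so the required entries of $XX^T$ cost $O(sr^2)$.

The set $C$ depends only on the finest group containing $a$. So we factor at
most $p$ matrices $W_{C,C}$, at $O(r^3)$ each, and then spend $O(r^2)$ on each
row. The log-likelihood needs only $\det\Sigma$ and
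$y_k^T\Sigma^{-1}y_k=y_k^TD^{-1}y_k-\|H^Ty_k\|_2^2$. Both bounds now follow
from $s\le pr$.
\end{proof}

Since $p\le n$, this implies the bound
$O(pnr^2+nr^3+pnrN+pr_{\max}r^2+pr^2N)$ of~\cite[\S5.2]{phb}. Our bound does
not contain the product $pn$. For fixed $r$ and $N$ it is linear in $n$ even
when the number of groups grows with $n$.

\section{Conclusion}
The identity $H^TF=R-R^{-T}$ turns the definition of $H$ into a recurrence in
which columns with disjoint groups do not interact. This proves that inversion
preserves the MLR structure, and computes the inverse at the same time. The
determinant, the triangular factors, and the EM iteration follow from the same
quantities. We have not studied rounding errors, or compared running times
with the blocked method of~\cite{phb}.

\appendix

\section{Cholesky factorization}\label{s-chol}
With our column order, the expanded matrix of~\cite[\S D]{phb} is
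\[
E=\begin{bmatrix}D&F\\F^T&-I_s\end{bmatrix}.
\]
The Schur complement of its lower right block is $D+FF^T=\Sigma$.

\begin{corollary}
We have $E=G\Omega G^T$, with $\Omega$ diagonal and $G$ unit lower triangular.
The matrices $G$ and $G^{-1}$ share a sparsity pattern with fewer than
$nr+pr^2$ positions. Computing $G$ and $\Omega$ adds $O(nr+pr^2)$ operations
and storage to Theorem~\ref{t-main}.
\end{corollary}
\begin{proof}
Let $\Delta=\diag(R_{11},\ldots,R_{ss})$, and take
\[
G=\begin{bmatrix}I&0\\F^TD^{-1}&R^T\Delta^{-1}\end{bmatrix},\qquad
\Omega=\begin{bmatrix}D&0\\0&-\Delta^2\end{bmatrix}.
\]
Then $G\Omega G^T=E$ because $F^TD^{-1}F-R^TR=-I$. Since $H=D^{-1}FX$,
\[
G^{-1}=\begin{bmatrix}I&0\\-\Delta H^T&\Delta X^T\end{bmatrix}.
\]
The lower left blocks of $G$ and $G^{-1}$ have the pattern of $F^T$, by
Theorem~\ref{t-main}. The lower right blocks vanish outside the transposed
nested pairs, by Corollary~\ref{c-tri}. This gives at most
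$n+n(r-1)+s(r-1)<nr+pr^2$ positions. Each entry of $G$ and $\Omega$ needs at
most one operation on numbers already formed in steps 1--3.
\end{proof}

The additional cost given in~\cite{phb} is $O(nr+pr^3)$.

\section{Auxiliary remarks}\label{s-aux}
Two remarks explain the form in which Theorem~\ref{t-main} is stated.

\begin{remark}
Sparsity refers to the positions that are allowed to be nonzero. The sets of
actual nonzeros cannot always agree. In the example after
Theorem~\ref{t-main}, all allowed entries of $F$ are nonzero, but
$(\Sigma^{-1})_{13}=0$ forces $H_{13}H_{33}=0$ for every valid choice of $H$.

For fixed $D$, the sets do agree for almost every $F$. The entries of $H$,
$R$, and $X$ are real analytic in the coefficients of $F$. Near $F=0$ we have
$H=D^{-1}F+O(\|F\|^3)$. By~\eqref{e-tri}, both $R_{ij}$ and $-X_{ij}$ then
equal $f_i^TD^{-1}f_j+O(\|F\|^4)$ for $i<j$. So no allowed entry is
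identically zero, and each vanishes only on a set of measure zero. The same
follows for $G$ and $G^{-1}$.
\end{remark}

\begin{remark}
The hypothesis $D\succ0$ cannot be weakened to $\Sigma\succ0$. If $F$ is the
single column $(1,1,1)$ and $D=\diag(0,1,1)$, then
\[
\Sigma^{-1}=\begin{bmatrix}3&-1&-1\\-1&1&0\\-1&0&1\end{bmatrix}.
\]
This is not a diagonal matrix plus a rank one matrix $\alpha\beta^T$, since
$\alpha_2\beta_1=\alpha_1\beta_3=-1$ would force $\alpha_2\beta_3\ne0$.
\end{remark}

\end{document}
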